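\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{\bf\Large Almost sure Gumbel approximation for extremes of Gaussian random fields under sharp Berman-type conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Let $M_S$ be the maximum over $[0,S]\times[0,T]$ of a centered Gaussian field $X(s,t)$ with variance at most one, and let $\delta(v)$ be the largest absolute covariance at $s$-distance at least $v$. We impose one condition on the tail of the maximum over bounded $s$-intervals. It holds for every continuous field that is homogeneous in $s$, has maximal variance one and satisfies $\delta(v)<1$ for $v>0$. If $\delta(v)\ln v\to0$, we couple the whole path of $M_S$, after a deterministic transformation, with a Gumbel extremal process. The error, measured in height and in logarithmic time, tends to zero in probability. It tends to zero almost surely in logarithmic density if $\delta(v)\ln v\,\ln\ln\ln v\to0$, and almost surely if $\delta(v)\ln v\,\ln\ln v\to0$. Neither condition can be relaxed from $o(1)$ to $O(1)$, even for continuous fields homogeneous in $s$. Applications to Shepp statistics are given.

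\section{Introduction}

The model for the results of this paper is the theorem of Pickands (1969). Let $X(t)$ be a continuous standard stationary Gaussian process whose covariance satisfies $r(t)=1-|t|^{\alpha}+o(|t|^{\alpha})$ at zero, together with the condition $r(t)\ln t\to0$ of Berman (1964). Then, for $a_S=\sqrt{2\ln S}$ and explicit constants $b_S$,
\begin{equation}\label{gumbel}
P\Big(a_S\Big(\sup_{0\le t\le S}X(t)-b_S\Big)\le x\Big)\to\Lambda(x):=\exp(-e^{-x}),\qquad S\to\infty .
\end{equation}
Accounts are given by Leadbetter et al.\ (1983) and Piterbarg (1996). Mittal and Ylvisaker (1975) showed that the limit changes when $r(t)\ln t$ has a positive limit. For stronger dependence see also Li and Muirhead (2026).

Motivated by Shepp statistics, Tan (2017) proved (\ref{gumbel}) for the maximum $M_S$ of a field $X(s,t)$ over $[0,S]\times[0,T]$. His field is homogeneous in $s$ and satisfies the local assumptions A1--A3 of D\c{e}bicki et al.\ (2016), which are recalled below. Its correlations at $s$-distance $v$ must be $o((\ln v)^{-c})$, with $c>1$ in four of the seven parameter regimes and $c=1$ in the others. Tan and Zheng (2019) treated a class of locally stationary fields. Both papers describe $M_S$ for one large value of $S$.

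Less is known about the path $S\mapsto M_S$. For stationary sequences and processes, Mittal (1974) found the order of its almost sure fluctuations, and Pathak and Qualls (1973) gave an integral test for upper functions. For independent variables, Fahrner and Stadtm\"uller (1998) and Cheng et al.\ (1998) proved an almost sure form of the extreme value limit theorem, in which probabilities are replaced by logarithmic averages. Cs\'aki and Gonchigdanzan (2002) extended it to stationary Gaussian sequences with
\begin{equation}\label{CG}
r(n)\ln n\,(\ln\ln n)^{1+\eps}=O(1).
\end{equation}
The closest earlier strong approximation known to us is that of Haiman and Puri (1993). For stationary Gaussian sequences with rapidly decaying covariances, they identify the records with those of an independent sequence. Their identification is exact, whereas we allow a vanishing error.

We show that the Gumbel law for $M_S$ comes from an approximation of the whole path by an extremal process, and that logarithmic decay of covariances is enough for this. Write $\ln_2=\ln\ln$ and $\ln_3=\ln\ln\ln$, and let $\delta(v)$ be the largest absolute covariance at $s$-distance at least $v$. Under a tail assumption (Assumption L), which replaces both A1--A3 and homogeneity, the error of the approximation tends to zero
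\begin{center}
\begin{tabular}{ll}
in probability & if $\delta(v)\ln v\to0$,\\
almost surely in logarithmic density & if $\delta(v)\ln v\,\ln_3v\to0$,\\
almost surely & if $\delta(v)\ln v\,\ln_2v\to0$.
\end{tabular}
\end{center}
The first line already gives Tan's theorem with $c=1$ in all regimes. Our main contribution is the other two lines, together with examples showing that $o(1)$ cannot be replaced by $O(1)$ in either. In particular, the factor $(\ln_2n)^{1+\eps}$ in (\ref{CG}) is lowered to a triple logarithm.

The idea of the proof is to resample a small part of the field independently on consecutive time blocks. A transport inequality shows that this changes all block maxima simultaneously by a negligible amount. Given the part that was kept, the new block maxima are independent and nearly Gumbel distributed, so a quantile transformation applies. Several ingredients are borrowed. Small resamplings were used to study Gaussian extremes by Chatterjee (2014), together with hypercontractivity, and by Biskup and Louidor (2016). Interpolation with smooth maxima appears in Chernozhukov et al.\ (2015). Muirhead (2023) decouples increasing events by a small shift of the level, using only the largest cross-covariance. Lemma \ref{kahane} is a form of the convexity inequality of Kahane (1985).

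Section 2 introduces the tail assumption, Section 3 contains the main results, and Section 4 applies them. The proofs occupy Section 5. They use two comparison lemmas proved in Section 6.

\section{Preliminaries}

Throughout, $\{X(s,t),(s,t)\in[0,\infty)\times[0,T]\}$ is a centered Gaussian field with variance at most $1$. Its paths are bounded on bounded sets and continuous on each strip $(j-1,j]\times[0,T]$, $j\ge1$. This includes continuous fields, and also sequences, through $X(s,t)=X_{\lceil s\rceil}$. Put
$$M(I)=\sup_{I\times[0,T]}X,\qquad M_S=M([0,S]),\qquad
\delta(v)=\sup_{|s-s'|\ge v,\ t,t'\in[0,T]}|\Cov(X(s,t),X(s',t'))|.$$
The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $\Psi$.

\medskip\noindent{\bf Assumption L:} There is a function $\mu=e^{-G}$, with $G$ locally Lipschitz and $G'(u)\sim u$ as $u\to\infty$ (off a null set), such that for each integer $n\ge1$
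$$P\big(M((a,a+n])>u\big)=n\mu(u)(1+o(1)),\qquad u\to\infty,$$
uniformly in integers $a\ge0$.

\medskip Only large $u$ matter. We therefore take $u_0\ge1$ with $u/2\le G'(u)\le2u$ for $u\ge u_0$, and let $G$ be linear with slope $u_0$ below $u_0$. Then $G$ is an increasing bijection of $\mathbb R$ and $G(u)\sim u^2/2$. With
$$a_S=\sqrt{2\ln S},\qquad b_S=G^{-1}(\ln S),$$
we have $b_S\sim a_S$ and, for fixed $x$,
\begin{equation}\label{norm}
G(b_S+x/a_S)=\ln S+x+o(1).
\end{equation}

\begin{pro}\label{hom}
Let $X$ be continuous and homogeneous in $s$, with $\max_t\Var X(0,t)=1$ and $\delta(v)<1$ for all $v>0$. Then $P(M_\ell>u)\sim\ell P(M_1>u)$ for every $\ell>0$, and {\bf L} holds with $\mu(u)=P(M_1>u)$.
\end{pro}

The fields of Tan (2017) are continuous and homogeneous in $s$. They satisfy the following conditions for $s,s'$ in some interval $[0,L_0]$, where $r$ denotes the correlation function.

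\medskip\noindent{\bf Assumption A1:} The standard deviation is a positive function $\sigma(t)$, maximal only at $T$, and $1-\sigma(t)\sim b(T-t)^\beta$ as $t\uparrow T$, with $b,\beta>0$.

\noindent{\bf Assumption A2:} Uniformly as $s-s'\to0$ and $t,t'\uparrow T$,
$$1-r(s,t,s',t')\sim|a_1(s-s')|^{\alpha_1}+|a_2(t-t')+a_3(s-s')|^{\alpha_2},$$
with $a_1,a_2>0$, $a_3\neq0$ and $\alpha_1,\alpha_2\in(0,2]$. Also $r<1$ when $s\ne s'$ and $t,t'$ are near $T$.

\noindent{\bf Assumption A3:} For $t$ near $T$, the field is H\"older continuous in mean square.

\medskip Under A1--A3, D\c{e}bicki et al.\ (2016) proved that
\begin{equation}\label{DHJ}
P(M_{L_0}>u)\sim L_0C_0u^{\theta}\Psi(u).
\end{equation}
Here $\theta=2/\alpha_1+2/\alpha_2-2/\beta$ if $\beta>\max(\alpha_1,\alpha_2)$, and $\theta=2/\min(\alpha_1,\alpha_2)$ otherwise. The constant $C_0>0$ is expressed there through constants of Pickands and Piterbarg type.

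\begin{pro}\label{tan}
Let $X$ be continuous and homogeneous in $s$. If {\bf A1--A3} hold and $\delta(v)\to0$, then {\bf L} holds with $\mu(u)=C_0u^\theta\Psi(u)$.
\end{pro}

Whenever $\mu(u)=C_0u^\theta\Psi(u)$, we have $G(u)=u^2/2-\ln((2\pi)^{-1/2}C_0u^{\theta-1})+o(1)$. Hence (\ref{norm}) is uniform in $|x|\le\ln_2S$, and
\begin{equation}\label{bS}
b_S=a_S+a_S^{-1}\ln\big((2\pi)^{-1/2}C_0a_S^{\theta-1}\big)+o(a_S^{-1}).
\end{equation}
This is the centering used by Tan (2017).

\section{Main Results}

The global assumption is Berman's condition in its original strength.

\medskip\noindent{\bf Assumption B:} $\delta(v)\ln v\to0$ as $v\to\infty$.

\medskip Let $\Pi$ be a Poisson process on $(0,\infty)\times\mathbb R$ with intensity $ds\,e^{-x}dx$. The Gumbel extremal process is
$$\cE(S)=\max\{x:(s,x)\in\Pi,\ s\le S\}.$$
For every $S>0$, the variable $\cE(S)-\ln S$ has law $\Lambda$. When $X$ and $\cE$ are defined on the same space, put
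$$\Delta(S)=\inf\big\{\eps>0:\ \cE(e^{-\eps}S)-\eps\le G(M_S)\le\cE(e^{\eps}S)+\eps\big\}.$$
Some tolerance in time is unavoidable. Indeed, for a continuous field $G(M_S)$ is continuous in $S$, while $\cE$ has jumps larger than $1$ at arbitrarily late times.

\begin{theo}\label{main}
Suppose that {\bf L} and {\bf B} hold. Then $X$ and $\cE$ can be defined on one probability space so that, as $S\to\infty$, the following statements hold.
\begin{enumerate}
\item[(i)] $\Delta(S)\to0$ in probability.
\item[(ii)] If $\delta(v)\ln v\,\ln_3v\to0$, then almost surely, for every $\eps>0$,
$$\frac1{\ln S}\int_1^S I(\Delta(s)>\eps)\,\frac{ds}s\to0 .$$
\item[(iii)] Almost surely,
$$\Delta(S)\le100\sqrt{\delta(S^{1/9})\ln S\,\ln_2S}+o(1).$$
In particular, $\Delta(S)\to0$ almost surely if $\delta(v)\ln v\,\ln_2v\to0$.
\end{enumerate}
\end{theo}

\begin{cor}\label{cor}
Suppose that {\bf L} and {\bf B} hold.
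\begin{enumerate}
\item[(i)] We have $\sup_x|P(a_S(M_S-b_S)\le x)-\Lambda(x)|\to0$.
\item[(ii)] If $\delta(v)\ln v\,\ln_3v\to0$, then almost surely, for every $x$,
\begin{equation}\label{aslt}
\frac1{\ln S}\int_1^SI\big(a_s(M_s-b_s)\le x\big)\frac{ds}s\to\Lambda(x).
\end{equation}
\item[(iii)] If $\delta(v)\ln v\,\ln_2v\to0$, then $\limsup_{S\to\infty}S\mu(M_S)/\ln_2S=1$ almost surely. For $\mu(u)=C_0u^\theta\Psi(u)$ this reads
\begin{equation}\label{lil}
\liminf_{S\to\infty}\big(a_S(M_S-b_S)+\ln_3S\big)=0\quad\mbox{a.s.}
\end{equation}
Moreover, for nondecreasing $f$ with $f(S)\to\infty$, the probability that $M_S>f(S)$ for arbitrarily large $S$ is $0$ or $1$ according as $\int^\infty\mu(f(S))\,dS$ converges or diverges.
\end{enumerate}
\end{cor}

By the result of Mittal and Ylvisaker (1975), {\bf B} cannot be replaced by $\delta(v)\ln v=O(1)$. The other two conditions are optimal in the same sense.

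\begin{theo}\label{sharp}
For each of the following statements there is a continuous field, homogeneous in $s$ and satisfying {\bf L}, for which it is true.
\begin{enumerate}
\item[(a)] {\bf A1--A3} hold and $\delta(v)\ln v\,\ln_3v=O(1)$, but (\ref{aslt}) with $x=0$ does not hold almost surely. Hence no coupling has the property in Theorem \ref{main}(ii).
\item[(b)] $\delta(v)\ln v\,\ln_2v=O(1)$, but there is no coupling with $\Delta(S)\to0$ almost surely.
\end{enumerate}
\end{theo}

\noindent{\bf Remark 3.1:} Proposition \ref{tan}, (\ref{bS}) and Corollary \ref{cor}(i) give Theorem 3.1 of Tan (2017) with $c=1$ throughout. In the four regimes where that theorem requires $c>1$, its hypotheses imply every conclusion of Theorem \ref{main} and Corollary \ref{cor}.

\medskip\noindent{\bf Remark 3.2:} The field in Theorem \ref{sharp}(b) is not of the type A1--A3. For fields that satisfy A1--A3 and are homogeneous in $s$, we do not know whether $\ln_2v$ can be lowered in the last sentence of Theorem \ref{main}(iii). By Theorem \ref{sharp}(a), it cannot be replaced by a function that is $o(\ln_3v)$.

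\section{Applications}

In this section $h(v)$ stands for $\ln v$, $\ln v\ln_3v$ or $\ln v\ln_2v$. These choices correspond to parts (i), (ii) and (iii) of Theorem \ref{main} and Corollary \ref{cor}.

\subsection{Stationary sequences and processes}

\begin{pro}\label{stat}
Let $X$ be a standard stationary Gaussian sequence, or a standard stationary Gaussian process with continuous paths. If its covariance satisfies $r(v)h(v)\to0$, then {\bf L} holds and $\delta(v)h(v)\to0$. For sequences one may take $\mu=\Psi$.
\end{pro}

Thus the theorem of Cs\'aki and Gonchigdanzan (2002) holds with (\ref{CG}) replaced by $r(n)\ln n\,\ln_3n\to0$. It also holds for continuous processes, with no assumption on the form of $r$ at zero.

\subsection{Shepp statistics}

Let $Y$ be a centered continuous Gaussian process with stationary increments; it may be stationary. Put $\gamma(t)=E(Y(t)-Y(0))^2$, and normalize $Y$ so that $\max_{[0,T]}\gamma=1$.

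\begin{pro}\label{shepp}
Suppose that $\gamma$ is twice continuously differentiable on a half-line and $\gamma''(v)h(v)\to0$. Then the field $X(s,t)=Y(s+t)-Y(s)$ satisfies {\bf L} with $\mu(u)=P(M_1>u)$, and $\delta(v)h(v)\to0$.
\end{pro}

Unlike Propositions 4.1 and 4.2 of Tan (2017), this needs no expansion of $\gamma$ at $0$ or at its maximum, and the maximum need not be unique. Such expansions serve only to make $\mu$ explicit.

\medskip\noindent{\bf Example 4.1:} Let $Y$ be fractional Brownian motion with $\gamma(t)=t^\alpha$, $0<\alpha<2$, and let $T=1$. By Zholud (2008), Hashorva and Tan (2013) and D\c{e}bicki et al.\ (2016), one may take $\mu(u)=C_0u^\theta\Psi(u)$, with $\theta=4/\alpha-2$ for $\alpha<1$ and $\theta=2/\alpha$ for $\alpha\ge1$. Since $\gamma''(v)=O(v^{\alpha-2})$, we obtain $\Delta(S)\to0$ almost surely, as well as (\ref{aslt}) and (\ref{lil}), for every $\alpha$. For Brownian increments, lower bounds of the kind (\ref{lil}) go back to R\'ev\'esz (1982) and Grill (1991).

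\section{Proofs}

We write $C$ for constants that may change from line to line. The variables $N,N_1,N_2,\dots$ are independent standard normal and independent of all fields. The classical Gaussian inequalities that we use are stated in Section 6. Lemmas \ref{first}--\ref{quant} assume {\bf L} and {\bf B}.

\begin{lem}\label{first}
For all intervals $I\subset(0,\infty)$ and all real $u$, we have $P(M(I)>u)\le C(|I|+1)\mu(u)$. If $u\to\infty$, $|I|\to\infty$ and $|I|\le e^{u^2/4}$, then $P(M(I)>u)\sim|I|\mu(u)$, uniformly in the position of $I$.
\end{lem}

\noindent{\bf Proof:} The first claim follows from {\bf L} with $n=1$ and the monotonicity of $\mu$. For the second, let $A_j=\{M((j-1,j])>u\}$ and fix an integer $D$ with $\delta(D)\le1/9$. If $0<j'-j\le D$, then {\bf L} gives, uniformly in $j$,
$$P(A_j\cap A_{j'})\le\sum_{l=j}^{j+D}P(A_l)-P\Big(\bigcup_{l=j}^{j+D}A_l\Big)=o(\mu(u)).$$
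By {\bf L}, the medians of $M((j-1,j])$ are bounded above, and hence so are the means. If $j'-j>D$, apply the Borell--TIS inequality to $X(z)+X(z')$, with $z$ and $z'$ in the two strips. The variance is at most $20/9$, so $P(A_j\cap A_{j'})\le\exp(-(0.9+o(1))u^2)=o(e^{-u^2/4}\mu(u))$. The Bonferroni inequalities finish the proof. \hfill$\Box$

\medskip For $i\ge i_0$, with $i_0$ large, define
$$k_i=i^{4/5},\qquad S_i=e^{k_i},\qquad J_i=(S_{i-1},S_i],\qquad \nu_i=\sqrt{2k_i},\qquad\kappa_i=i^{-7/10}.$$
Note that $\ln|J_i|=k_i+O(\ln i)$. Starting at the left end of $J_i$, place alternately a gap of length $e^{k_i/8}$ and an interval $I_{ij}$ of length $e^{k_i/4}$, for as long as both fit. Let $J_i^*=\bigcup_jI_{ij}$ and
$$\delta_i=\max\{\delta(e^{k_i/8}),k_i^{-2}\},\qquad\eta_i=k_i\delta_i .$$
By {\bf B}, $\eta_i\to0$. The number $\delta_i$ bounds the absolute covariances of $X$ between different intervals $I_{ij}$, and also between $J_i^*$ and $[0,S_{i-1}]$. Finally, put
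$$u_i(x)=G^{-1}(\ln|J_i|+x),\qquad\lambda_i(u)=\sum_jP(M(I_{ij})>u).$$
The following estimates hold uniformly in $|x|,|x'|\le12\ln i$ and $w\in\mathbb R$:
\begin{gather}
u_i(x)\sim\nu_i,\qquad u_i(x)-u_i(x')=(1+o(1))(x-x')/\nu_i,\label{lev}\\
\lambda_i(u_i(x))=(1+o(1))e^{-x},\qquad\lambda_i(u_i(x)-w)\le Ce^{-x+3\nu_i|w|}.\label{lam}
\end{gather}
Here (\ref{lev}) comes from $G'(u)\sim u$. The estimates (\ref{lam}) follow from Lemma \ref{first}, from $|J_i^*|\sim|J_i|$, and from $G'\le3\nu_i$ on $(-\infty,u_i(x)]$. Lemma \ref{first} also gives $P(M(J_i\setminus J_i^*)>u_i(-\ln i))\le Cie^{-k_i/8}$. Therefore, almost surely,
\begin{equation}\label{gaps}
M(J_i\setminus J_i^*)\le u_i(-\ln i)\quad\mbox{for all large }i .
\end{equation}

Let $X'$ and $X^{(i)}$, $i\ge i_0$, be independent copies of $X$, and set
$$\widetilde X=\sqrt{1-\kappa_i}\,X'+\sqrt{\kappa_i}\,X^{(i)}\quad\mbox{on }J_i^*\times[0,T].$$
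On each single set $J_i^*\times[0,T]$, the fields $\widetilde X$ and $X$ have the same law. Denote their suprema over this set by $\widetilde V_i$ and $V_i$.

\begin{lem}\label{couple}
The field $X$ can be coupled with the family $(X',(X^{(i)})_i)$ so that $\nu_i|V_i-\widetilde V_i|\to0$ almost surely.
\end{lem}

\noindent{\bf Proof:} Multiply both fields by $i^{9/20}$ on the $i$th block. For $j<i$ we have $1-\sqrt{(1-\kappa_i)(1-\kappa_j)}\le\kappa_j$. So their covariances between blocks $i$ and $j$ differ by at most
$$d_{ij}=(ij)^{9/20}\kappa_j\delta_i\le Ci^{-7/20}j^{-1/4}.$$
Apply Lemma \ref{transport} with $\sigma_j=j^{-1/20}$ and $p=40$. Then $\tau_i^2\le Ci^{-7/10}\sum_{j<i}j^{-2/5}\le Ci^{-1/10}$, so $\sum\sigma_i^{40}$ and $\sum\tau_i^{40}$ converge. For every $n$ we obtain a coupling with
$$E\max_{i\le n}i^{9/20}|V_i-\widetilde V_i|\le C,$$
where $C$ does not depend on $n$. Extend each of these to a coupling of the two infinite sequences. The marginals are fixed, so the couplings are tight. Under any weak limit, lower semicontinuity and monotone convergence give $E\sup_ii^{9/20}|V_i-\widetilde V_i|\le C$. This suffices, since $\nu_i=\sqrt2\,i^{2/5}$. The fields themselves are attached by means of their regular conditional laws given $(V_i)$ and $(\widetilde V_i)$, respectively. \hfill$\Box$

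\medskip We now study the law of $\widetilde V_i$ given $\cF=\sigma(X')$. Fix $i$, let $\xi_j$ be the supremum of $\widetilde X$ over $I_{ij}\times[0,T]$, and put
$$F_i(u)=P(\widetilde V_i\le u\mid\cF),\qquad q_j(u)=P(\xi_j>u\mid\cF),\qquad Q(u)=\sum_jq_j(u).$$
Then $EQ(u)=\lambda_i(u)$. We call a quantity \emph{negligible} if it is $O(i^{-m})$ for every $m$, uniformly in the stated range of parameters.

Let $u=u_i(x)$ with $|x|\le12\ln i$. By Lemma \ref{first}, $p_j:=Eq_j(u)\le e^{-k_i/2}$ for large $i$. Hypercontractivity gives $Eq_j(u)^2\le p_j^{2/(2-\kappa_i)}\le p_j^{1+\kappa_i/2}$. Since $k_i\kappa_i=i^{1/10}$,
\begin{equation}\label{hyper}
\sum_jEq_j(u)^2\le\lambda_i(u)\exp(-i^{1/10}/4),\quad\mbox{which is negligible.}
\end{equation}

\begin{lem}\label{conc}
Let $\eps>0$. For all large $i$, all $y\in[\eps,\ln i]$ and all $|x|\le9\ln i$,
$$P\big(|\ln Q(u_i(x))+x|>4y\big)\le e^{-y^2/(100\eta_i)}+i^{-3}.$$
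\end{lem}

\noindent{\bf Proof:} \underline{Step 1: a smoothed version.} For $\rho\in\{\delta_i,2\delta_i\}$ put $Q_\rho(u)=\int Q(u-\sqrt\rho z)\varphi(z)\,dz$. Let $|x|\le10\ln i$ and $u=u_i(x)$. The function
$$H(z)=\operatorname{dist}\big(e^xz,[e^{-y},e^y]\big)$$
is convex and $e^x$-Lipschitz. Let $q_j^*$ be independent copies of the random functions $q_j$, and let $Q^*=\sum_jq_j^*$. We claim that
\begin{equation}\label{cx}
EH(Q_\rho(u))\le EH\Big(\sum_jq_j(u-\sqrt\rho N_j)\Big)\le EH\big(Q^*(u-\sqrt\rho N)\big).
\end{equation}
The first inequality is Jensen's, given $\cF$. The second is Lemma \ref{kahane}, with $W=\sqrt{\kappa_i}X^{(i)}$ and
$$Y^0=\sqrt{1-\kappa_i}\,X'+\sqrt\rho N_j,\qquad Y^1=\sqrt{1-\kappa_i}\,X_j'+\sqrt\rho N\qquad\mbox{on }I_{ij}\times[0,T],$$
where the $X'_j$ are independent copies of $X$. Indeed, between different intervals the covariances of $Y^0$ are at most $\delta_i\le\rho$, and those of $Y^1$ equal $\rho$.

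Condition the last term of (\ref{cx}) on $N$. Suppose first that $\nu_i\sqrt\rho|N|\le y/2$. By (\ref{lev}), $u-\sqrt\rho N=u_i(x')$ with $|x'-x|\le2y/3$. By (\ref{lam}), $H$ vanishes at the mean of $Q^*(u_i(x'))$ for large $i$. By (\ref{hyper}), the variance of $Q^*(u_i(x'))$ is negligible. So this event makes a negligible contribution.

Since $\nu_i^2\rho\le4\eta_i$, the complementary event has probability at most $2e^{-y^2/(32\eta_i)}$. On it we use $H(z)\le1+e^xz$ and (\ref{lam}), which bound the conditional expectation by $1+Ce^{6\sqrt{\eta_i}|N|}$. By the Cauchy--Schwarz inequality, its contribution is at most $Ce^{-y^2/(64\eta_i)}$.

If $|\ln z+x|>2y$, then $H(z)\ge e^{-y}(1-e^{-\eps})$. Since $\eta_i\to0$ and $\eps\le y\le\ln i$, Markov's inequality gives, for large $i$,
\begin{equation}\label{smooth}
P\big(|\ln Q_\rho(u_i(x))+x|>2y\big)\le\tfrac13\big(e^{-y^2/(100\eta_i)}+i^{-3}\big).
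\end{equation}

\underline{Step 2: removing the smoothing.} Let $|x|\le9\ln i$, $u=u_i(x)$, $u^\pm=u_i(x\pm y)$ and $z_0=y/\sqrt{8\eta_i}$. By (\ref{lev}), $|u^\pm-u|\ge y/(2\nu_i)=z_0\sqrt{\delta_i}$. The function $Q$ is nonincreasing. The ratio of the $N(0,\delta_i)$ density to the $N(0,2\delta_i)$ density at $w$ is $\sqrt2e^{-w^2/(4\delta_i)}$. Hence
$$\Phi(z_0)Q(u)\le Q_{\delta_i}(u^-),\qquad Q_{\delta_i}(u^+)\le Q(u)+\sqrt2\,e^{-z_0^2/4}Q_{2\delta_i}(u^+).$$
Outside three events of the form (\ref{smooth}), it follows that
$$e^{-x-3y}-\sqrt2\,e^{-y^2/(32\eta_i)}e^{-x+y}\le Q(u)\le e^{-x+3y}/\Phi(z_0).$$
For large $i$, both bounds lie in $[e^{-x-4y},e^{-x+4y}]$, uniformly in $y\ge\eps$. \hfill$\Box$

\begin{lem}\label{cond}
Let $\eps>0$. For all large $i$, all $y\in[\eps,\ln i]$ and all $|x|\le8\ln i$, the inequalities
$$\Lambda(x-5y)-i^{-3}\le F_i(u_i(x))\le\Lambda(x+5y)+i^{-3}$$
hold with probability at least $1-2e^{-y^2/(100\eta_i)}-3i^{-3}$.
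\end{lem}

\noindent{\bf Proof:} Keep $u$ and $u^\pm$ as in Step 2, and put $\rho=\kappa_i\delta_i$ and $w=y/(4\nu_i)$. For large $i$,
$$|u^\pm-u|\ge2w,\qquad w^2/\rho=y^2/(32\eta_i\kappa_i)\ge i^{7/10}.$$
Given $\cF$, the field $\widetilde X$ is Gaussian, and its covariances between different $I_{ij}$ lie in $[-\rho,\rho]$. Let $\xi_j^*$ be conditionally independent, with the same conditional marginal laws as the $\xi_j$. Their maximum has conditional distribution function $F^*=\prod_j(1-q_j)$. Slepian's inequality, applied to the underlying fields, gives for all $v$
\begin{equation}\label{slep}
P\big(\max_j(\xi_j^*+\sqrt\rho N_j)\le v\mid\cF\big)\le P\big(\max_j\xi_j+\sqrt\rho N\le v\mid\cF\big).
\end{equation}
It also gives the same inequality with $\xi$ and $\xi^*$ exchanged.

The right side of (\ref{slep}) is at most $F_i(v+w)+\Psi(w/\sqrt\rho)$. The left side is at least $F^*(v-w)-R(v)$, where
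$$R(v)=\sum_jP\big(\xi_j+\sqrt\rho N_j>v,\ \sqrt\rho N_j>w\mid\cF\big).$$
Take $v=u-w$ in (\ref{slep}) and $v=u+w$ in the exchanged inequality. With $R_0=R(u-w)+\Psi(w/\sqrt\rho)$, we get
$$F^*(u^-)-R_0\le F_i(u)\le F^*(u^+)+R_0 .$$
By (\ref{lam}), $ER(u-w)\le Ce^{-x+y}E[e^{3\nu_i\sqrt\rho N};N>w/\sqrt\rho]$. So $ER_0$ is negligible. Also $|F^*(u^\pm)-e^{-Q(u^\pm)}|\le\sum_jq_j(u^\pm)^2$, which has negligible mean by (\ref{hyper}). By Markov's inequality, with probability at least $1-i^{-3}$,
$$e^{-Q(u^-)}-i^{-3}\le F_i(u)\le e^{-Q(u^+)}+i^{-3}.$$
It remains to apply Lemma \ref{conc} at $x-y$ and $x+y$. \hfill$\Box$

\medskip Let $\omega_i$ be independent uniform variables on $(0,1)$, independent of everything else, and put
$$U_i=(1-\omega_i)F_i(\widetilde V_i-)+\omega_iF_i(\widetilde V_i),\qquad\zeta_i=\Lambda^{-1}(U_i),\qquad \Xi_i=\ln|J_i|+\zeta_i .$$
Given $\cF$, the $\widetilde V_i$ are independent. So the $U_i$ are independent uniform variables, and the sequence $U=(U_i)$ is independent of $\cF$. Write $e_i=|G(\widetilde V_i)-\Xi_i|$.

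\begin{lem}\label{quant}
Let $\eps>0$. For all large $i$ and every $\sigma(U)$-measurable $y\ge\eps$,
$$P(e_i>6y\mid U)\le4e^{-y^2/(100\eta_i)}+7i^{-3}\qquad\mbox{on }\ \Omega_i:=\{i^{-2}\le U_i\le1-i^{-2}\}.$$
\end{lem}

\noindent{\bf Proof:} On $\Omega_i$ we have $-\ln(2\ln i)\le\zeta_i\le2\ln i$. For some $c_\eps>0$ and large $i$, we also have
$$|\Lambda(\zeta_i\pm y)-U_i|\ge|U_i^{\exp(\mp\eps)}-U_i|\ge c_\eps U_i(1-U_i)>i^{-3}.$$
Suppose that $y\le\ln i$. As $U$ is independent of $\cF$, Lemma \ref{cond} applies conditionally on $U$ at the two points $x=\zeta_i\pm6y$. Outside an event of conditional probability at most $4e^{-y^2/(100\eta_i)}+6i^{-3}$, it gives
$$F_i(u_i(\zeta_i-6y))<U_i<F_i(u_i(\zeta_i+6y)).$$
Since $F_i(\widetilde V_i-)\le U_i\le F_i(\widetilde V_i)$, this forces $u_i(\zeta_i-6y)<\widetilde V_i\le u_i(\zeta_i+6y)$, and so $e_i\le6y$. For $y>\ln i$, use the bound just proved for $y=\ln i$, which is at most $7i^{-3}$. \hfill$\Box$

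\medskip\noindent{\bf Proof of Theorem \ref{main}:} Start from the coupling of Lemma \ref{couple}. The variables $\Xi_i$ have the joint law of the heights of the highest points of $\Pi$ over the intervals $J_i$. We can therefore enlarge the space and construct $\Pi$ so that they are these heights.

Almost surely, $\Omega_i$ occurs for all large $i$. Apply Lemma \ref{quant} with $y=\eps+\sqrt{200\eta_i\ln i}$ and use the Borel--Cantelli lemma. Letting $\eps\downarrow0$ along a sequence, we get
\begin{equation}\label{ei}
e_i\le6\sqrt{200\eta_i\ln i}+o(1)\quad\mbox{a.s.}
\end{equation}
In particular, $G(\widetilde V_i)-\ln|J_i|$ eventually lies in $[-\frac12\ln i,3\ln i]$. By (\ref{lev}) and Lemma \ref{couple}, $G(V_i)-G(\widetilde V_i)\to0$. By (\ref{gaps}), $M(J_i)=V_i$ for large $i$. Thus
\begin{equation}\label{block}
G(M(J_i))-G(\widetilde V_i)\to0\quad\mbox{a.s.}
\end{equation}

Let $\cW_n=\{i:n-\sqrt n\le i\le n\}$. Almost surely, both $G(M(J_i))$ and $\Xi_i$ equal $k_i+O(\ln i)$, while $k_n-k_i\ge\frac45n^{3/10}$ for $i<n-\sqrt n$. Hence, for large $n$, the maxima $G(M_{S_n})$ and $\cE(S_n)$ both come from blocks with $i\in\cW_n$. Put
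$$D_n=\Big|\max_{i\in\cW_n}G(\widetilde V_i)-\max_{i\in\cW_n}\Xi_i\Big| .$$
By (\ref{block}), $|G(M_{S_n})-\cE(S_n)|=D_n+o(1)$. Both processes are nondecreasing and $S_n/S_{n-1}\to1$. So, almost surely,
\begin{equation}\label{Dn}
\sup_{S\in J_n}\Delta(S)\le\max(D_{n-1},D_n)+o(1).
\end{equation}

\underline{Part (iii).} We have $D_n\le\max_{i\in\cW_n}e_i$. For $S\in J_n$ and $i\in\cW_{n-1}\cup\cW_n$, we have $k_i\sim\ln S$ and $\ln i\sim\frac54\ln_2S$. For large $n$, also $\eta_i\le k_i\delta(S^{1/9})+1/k_i$. Since $6\sqrt{250}<100$, the claim follows from (\ref{ei}) and (\ref{Dn}).

\underline{Part (i).} For $i\in\cW_n$ put $g_i=\max_{l\in\cW_n}\Xi_l-\Xi_i$. The heights of the points of $\Pi$ over $\bigcup_{i\in\cW_n}J_i$, in decreasing order, are a constant minus $\ln\Gamma_l$, where the $\Gamma_l$ are the arrival times of a unit rate Poisson process. Therefore
$$E\sum_{i\in\cW_n}e^{-2g_i}\le\sum_{l\ge1}E(\Gamma_1/\Gamma_l)^2=\sum_{l\ge1}\frac2{l(l+1)}=2 .$$
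If $D_n>6\eps$, then $e_i>6\eps+g_i$ for some $i\in\cW_n$. Apply Lemma \ref{quant} with $y=\eps+g_i/6$. For large $i$ we have $y^2/(100\eta_i)\ge\eps^2/(100\eta_i)+2g_i$. With $\bar\eta_n=\max_{i\in\cW_n}\eta_i$, summation over $i$ gives
\begin{equation}\label{PD}
P(D_n>6\eps)\le8e^{-\eps^2/(100\bar\eta_n)}+Cn^{-3/2}.
\end{equation}
This tends to zero, so (i) follows from (\ref{Dn}).

\underline{Part (ii).} Now $\bar\eta_n\ln_2n\to0$, so the right side of (\ref{PD}) is $O((\ln n)^{-2})$. Let $\iota_n$ be the indicator of $\{\max(D_{n-1},D_n)>6\eps\}$. Then $\sum_n\iota_n/n$ has finite mean and converges almost surely. As $(k_n-k_{n-1})/k_n\le C/n$, Kronecker's lemma gives
$$k_m^{-1}\sum_{n\le m}(k_n-k_{n-1})\iota_n\to0\quad\mbox{a.s.}$$
Since $\int_{J_n}ds/s=k_n-k_{n-1}$, this and (\ref{Dn}) prove (ii). \hfill$\Box$

\medskip\noindent{\bf Proof of Corollary \ref{cor}:} The process $\chi(\tau)=\cE(e^\tau)-\tau$ is stationary with marginal law $\Lambda$. For $\tau\ge0$ we have $P(\chi(0)\le x,\chi(\tau)\le x)=\Lambda(x)^{2-e^{-\tau}}$. So for every interval $\cT$,
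\begin{equation}\label{var}
\Var\Big(\frac1{|\cT|}\int_{\cT}I(\chi(\tau)\le x)\,d\tau\Big)\le\frac{C_x}{|\cT|}.
\end{equation}
If $\Delta(e^\tau)<\eps$, then
\begin{equation}\label{sand}
\chi(\tau-\eps)-2\eps\le G(M_{e^\tau})-\tau\le\chi(\tau+\eps)+2\eps .
\end{equation}
Part (i) follows from (\ref{sand}), Theorem \ref{main}(i), (\ref{norm}) and the continuity of $\Lambda$.

By the ergodic theorem, the averages of $I(\chi(\tau)\le x)$ over $[0,\ln S]$ converge almost surely. By (\ref{var}), the limit is $\Lambda(x)$. Together with (\ref{sand}), Theorem \ref{main}(ii) and (\ref{norm}), this proves (ii) for rational $x$, and then for all $x$ by monotonicity.

For (iii), note that $e^{-\cE(n)}$, $n\ge1$, is the running minimum of independent standard exponential variables. Hence $\limsup ne^{-\cE(n)}/\ln_2n=1$ almost surely (Robbins and Siegmund 1972). Equivalently, $\liminf(\chi(\tau)+\ln_2\tau)=0$. Since $\Delta\to0$, (\ref{sand}) gives $\liminf(G(M_S)-\ln S+\ln_3S)=0$, which is the first claim. The uniform version of (\ref{norm}) turns it into (\ref{lil}).

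Finally, let $g$ be nondecreasing with $g(S)\to\infty$. Then $\cE(S)>g(S)$ for arbitrarily large $S$ exactly when infinitely many points of $\Pi$ with $s\ge1$ lie above the graph of $g$. This has probability $0$ or $1$ according as $\int^\infty e^{-g}$ converges or diverges. Eventually $\cE(S/2)-1\le G(M_S)\le\cE(2S)+1$. Taking $g(S)=G(f(S/2))-1$ and $g(S)=G(f(2S))+1$ gives the integral test. \hfill$\Box$

\medskip Both counterexamples rest on the next lemma.

\begin{lem}\label{fail}
Let $X$ satisfy {\bf L} and {\bf B}. Let $\cT_m$ be disjoint intervals tending to infinity, let $\cN_m$ be independent standard normal variables, and put $B_m=\{\cN_m>\sqrt{\ln m}\}$. Suppose that for $\ln S\in\cT_m$ there is a variable $M_S^\circ$, independent of $\cN_m$, such that $a_S(M_S-M_S^\circ)\ge c$ on $B_m$, for a constant $c>0$. Suppose also that $a_S(M_S-M_S^\circ)\to0$ in probability as $S\to\infty$ through these values. Then
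$$A_m=\frac1{|\cT_m|}\int_{\cT_m}I(M_{e^\tau}\le b_{e^\tau})\,d\tau$$
does not converge almost surely to $\Lambda(0)$.
\end{lem}

\noindent{\bf Proof:} By Corollary \ref{cor}(i), $P(M_S\le b_S\mid B_m)\le P(a_S(M_S^\circ-b_S)\le-c)\to\Lambda(-c)$. Hence
\begin{equation}\label{bias}
\limsup_m E(A_m\mid B_m)<\Lambda(0).
\end{equation}
The sums $\pi_n=\sum_{m\le n}P(B_m)$ diverge. By independence, $\pi_n^{-1}\sum_{m\le n}I(B_m)\to1$ in $L^2$. For every $m_1$, the Cauchy--Schwarz inequality therefore gives
$$\limsup_n\pi_n^{-1}\sum_{m\le n}E\big[|A_m-\Lambda(0)|;B_m\big]\le\Big\|\sup_{m\ge m_1}|A_m-\Lambda(0)|\Big\|_2 .$$
If $A_m\to\Lambda(0)$ almost surely, the right side tends to zero as $m_1\to\infty$. This contradicts (\ref{bias}). \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{sharp}:} Take $T=1$. Let $Y$, $Z_m$ and $W_{m,j}$ be stationary Gaussian processes with covariance $e^{-s^2}$, and let $O_1,O_2$ have covariance $e^{-|s|}$. All are centered and independent. Put $\cN_m=Z_m(0)$. The process $Z_m^\circ(s)=Z_m(s)-\cN_me^{-s^2}$ is independent of $\cN_m$.

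\underline{Part (a).} For $m\ge3$ let $\varrho_m=2^{-m}/\ln m$ and $L_m=\exp(2^m)$, and put $\varrho=\sum_m\varrho_m<1$. Define
$$X(s,t)=e^{-\sqrt{1-t}}\Big(\sqrt{\tfrac{1-\varrho}2}\,\big(O_1(s)+O_2(s+t)\big)+\sum_{m\ge3}\sqrt{\varrho_m}\,Z_m(s/L_m)\Big).$$
The series converges locally uniformly, since $\sum\sqrt{\varrho_m}<\infty$. The correlation at lag $(s,t)$ is
$$\tfrac{1-\varrho}2\big(e^{-|s|}+e^{-|s+t|}\big)+\sum_m\varrho_me^{-s^2/L_m^2}.$$
So A1--A3 hold with $\alpha_1=\alpha_2=1$ and $\beta=1/2$. For $|s|\ge v$, the terms with $L_m\le\sqrt v$ contribute at most $e^{-v}$, and the other terms of the series contribute $O(1/(\ln v\ln_3v))$. This gives the stated bound on $\delta$, and {\bf L} holds by Proposition \ref{tan}.

Let $\cT_m=(2^{m-2},2^{m-1}]$. For $\ln S\in\cT_m$, let $M_S^\circ$ be the maximum obtained when $Z_m$ is replaced by $Z_m^\circ$. On $[0,S]\times[0,1]$, the coefficient of $\cN_m$ in $X$ lies between $e^{-2}\sqrt{\varrho_m}$ and $\sqrt{\varrho_m}$. Also $a_S^2\varrho_m\ln m\in(\frac12,1]$. So Lemma \ref{fail} applies. On the other hand, (\ref{aslt}) with $x=0$ would imply $A_m\to\Lambda(0)$. The last assertion of (a) follows from the proof of Corollary \ref{cor}(ii).

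\underline{Part (b).} We build a field whose maximum comes from different values of $t$ at different scales. Fix $m_0\ge3$ such that $(l+2)^{-7}\ge2l^{-8}$ for $l\ge m_0$. For $m\ge m_0$ put
$$\varrho_m=\frac1{m^8\ln m},\quad L_m=e^{m^8},\quad\sigma_m=1-\sum_{l>m}l^{-6},\quad h_m=\sum_{l>m}l^{-2},\quad n_m=\lceil e^{m^{16}/2}\rceil,$$
$$Y_m(s)=\sqrt{1-\varrho_m}\,Y(s)+\sqrt{\varrho_m}\,Z_m(s/L_m),\qquad X_{m,j}=\sigma_mY_m+h_mm^{-8}W_{m,j},\quad j\le n_m .$$
By Rice's formula, each of the processes $Y$, $Y_m$, $Z_m$ and $W_{m,j}$ satisfies
\begin{equation}\label{rice}
P\big(\mbox{the supremum over $[0,S]$ exceeds }u\big)\le Se^{-u^2/2},\qquad S\ge1,\ u>0 .
\end{equation}
It follows that $\Theta=\sup_m(\ln m)^{-1/2}\sup_{[0,1]}|Z_m|$ is finite almost surely. It also follows that, for fixed $S$, $\max_j\sup_{[0,S]}|W_{m,j}|\le2m^8$ for large $m$. Hence $X_{m,j}\to Y$ locally uniformly as $m\to\infty$, uniformly in $j$.

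List the $X_{m,j}$ in lexicographic order and place them at points $0=t_1<t_2<\dots\uparrow1$. Put $X(\cdot,1)=Y$ and interpolate linearly in $t$. The field $X$ is continuous and homogeneous in $s$, its maximal variance is $1$, and
$$\delta(v)\le\sup_m\big[(1-\varrho_m)e^{-v^2}+\varrho_me^{-v^2/L_m^2}\big].$$
So $\delta(v)<1$ for $v>0$, and {\bf L} holds by Proposition \ref{hom}. Separating the cases $L_m\le\sqrt v$ and $L_m>\sqrt v$ shows that $\delta(v)\ln v\ln_2v=O(1)$.

Let $\cT_m$ be the set of values of $\ln S$ for which $y:=a_S\in[m^4+m^3,m^4+2m^3]$. Then $|\cT_m|\ge m^7$, and $S\le L_m$ for large $m$. Write $M_{S,l}=\max_j\sup_{[0,S]}X_{l,j}$, so that $M_S=\sup_lM_{S,l}$. We claim that
\begin{equation}\label{dom}
P(M_S=M_{S,m})\to1\quad\mbox{as }m\to\infty,\mbox{ uniformly in }\ln S\in\cT_m .
\end{equation}

Put $f_l=\sigma_ly+h_l$, so that $f_l-f_{l-1}=l^{-6}(y-l^4)$. For $l<m$ we have $y\ge(l+1)^4+(l+1)^3$, whence $f_m-f_l\ge f_{l+1}-f_l\ge y(l+2)^{-7}$. For $l>m$ and large $m$, we have $f_m-f_l\ge f_m-f_{m+1}\ge m^{-3}$. By the choice of $m_0$, for large $m$,
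\begin{equation}\label{margin}
f_l+yl^{-8}\le f_m-m^{-3}/3\qquad\mbox{for all }l\ne m .
\end{equation}

Recall that $S=e^{y^2/2}$. By (\ref{rice}), $\max_j\sup_{[0,S]}W_{l,j}\le l^8+y$ for all $l$, outside an event of probability at most $\sum_l2e^{-l^8y}$. Likewise, $Y$ and all $Y_l$ with $l\le m$ stay below $y+m^{-7/2}$ on $[0,S]$, outside an event of probability at most $me^{-\sqrt m}$. For $l\ge m$ we have $|Y_l-\sqrt{1-\varrho_l}\,Y|\le\Theta m^{-4}$ on $[0,S]$. Thus, with probability tending to one,
$$M_{S,l}\le f_l+yl^{-8}+2m^{-7/2}\quad\mbox{for all }l .$$

In the other direction, $\sup_{[0,S]}Y=y+O_P(1/y)$ by the case $\alpha=2$ of (\ref{gumbel}), in which $b_S=a_S+O(1/a_S)$. So $\sup_{[0,S]}Y_m\ge y-O_P(m^{-4})$. At the first point where this supremum is attained, the $W_{m,j}$ are $n_m$ independent standard normal variables, and their maximum is $m^8+O_P(1)$. Hence $M_{S,m}\ge f_m-O_P(m^{-4})$. Together with (\ref{margin}), this proves (\ref{dom}).

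Let $M_S^\circ$ be $M_{S,m}$ with $Z_m$ replaced by $Z_m^\circ$. On $[0,S]$, the coefficient of $\cN_m$ in $X_{m,j}$ lies between $e^{-2}\sqrt{\varrho_m}$ and $\sqrt{\varrho_m}$, and $a_S^2\varrho_m\ln m\to1$. By (\ref{dom}) and $M_S\ge M_{S,m}$, Lemma \ref{fail} applies.

Suppose now that $\Delta(S)\to0$ almost surely under some coupling. Since $\sum_m|\cT_m|^{-1}<\infty$, (\ref{var}) shows that the averages of $I(\chi(\tau\pm\eps)\le\mp2\eps)$ over $\cT_m$ converge almost surely to $\Lambda(\mp2\eps)$. By (\ref{sand}), $A_m\to\Lambda(0)$ almost surely. This contradicts Lemma \ref{fail}. \hfill$\Box$

\medskip\noindent{\bf Proof of Proposition \ref{hom}:} Put $p_u(\ell)=P(M_\ell>u)$, so that $p_u(\ell)\ge\Psi(u)$. Let $I,I'$ be bounded intervals at distance $v>0$. For $z,z'$ in the corresponding strips, $\Var(X(z)+X(z'))\le2+2\delta(v)<4$. The Borell--TIS inequality therefore gives $P(M(I)>u,M(I')>u)=o(\Psi(u))$.

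The interval $[0,\ell]$ is covered by $\lceil\ell/d\rceil$ intervals of length $d$, and it contains $\lceil\ell/d\rceil-1$ disjoint closed ones. By homogeneity and the Bonferroni inequalities,
$$\ell/d-1-o(1)\le p_u(\ell)/p_u(d)\le\ell/d+1 .$$
Compare this with the case $\ell=1$, and let first $u\to\infty$ and then $d\to0$. We obtain $p_u(\ell)\sim\ell p_u(1)$.

It remains to check the regularity of $\mu(u)=p_u(1)$. By Ehrhard's inequality, $\psi(u)=\Phi^{-1}(1-\mu(u))$ is concave for large $u$. The bounds $\Psi(u)\le\mu(u)\le e^{-(u-C)^2/2}$ give $\psi(u)\sim u$, and concavity then gives $\psi'(u)\to1$. So $G=-\ln\Psi(\psi)$ is locally Lipschitz and $G'=\psi'\varphi(\psi)/\Psi(\psi)\sim u$. \hfill$\Box$

\medskip\noindent{\bf Proof of Proposition \ref{tan}:} Suppose that $\delta(v)=1$ for some $v>0$. The covariance is continuous and $\delta$ vanishes at infinity, so the supremum is attained at some lag $v'>0$. By A1, it is attained at $t=t'=T$. Then the stationary process $X(\cdot,T)$ has correlation $\pm1$ at all multiples of $v'$, which is impossible. So Proposition \ref{hom} applies, and (\ref{DHJ}) gives $P(M_1>u)\sim C_0u^\theta\Psi(u)$. The latter function has the regularity required in {\bf L}. \hfill$\Box$

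\medskip\noindent{\bf Proof of Proposition \ref{stat}:} We have $\delta(v)\le\sup_{w\ge v-1}|r(w)|$, which gives the decay of $\delta$. As in the previous proof, $|r|$ is bounded away from $1$ outside any neighbourhood of $0$. For processes, apply Proposition \ref{hom}. For sequences, $P(X_j>u,X_{j'}>u)=o(\Psi(u))$ for $j\neq j'$, and this gives {\bf L} with $\mu=\Psi$. \hfill$\Box$

\medskip\noindent{\bf Proof of Proposition \ref{shepp}:} For large $v$,
$$\Cov(X(s,t),X(s+v,t'))=\frac12\int_0^t\int_0^{t'}\gamma''(v+b-a)\,db\,da ,$$
so $\delta(v)h(v)\to0$. By Proposition \ref{hom}, it remains to show that $\delta<1$ on $(0,\infty)$.

If this fails, compactness gives $v,t,t'>0$ with $\gamma(t)=\gamma(t')=1$ and $X(s,t)=\pm X(s+v,t')$ almost surely for all $s\ge0$. The process $W(s)=X(s,t)$ is stationary with variance $1$. Its covariance vanishes at infinity, so its spectral measure has no atoms. Subtracting the identity at $s$ from the identity at $s+t$ gives
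$$W(s+t)-W(s)=\pm\big(W(s+v+t')-W(s+v)\big).$$
Thus the spectral measure is carried by the zeros of $\lambda\mapsto e^{i\lambda t}-1\mp(e^{i\lambda(v+t')}-e^{i\lambda v})$. This entire function is not identically zero, because its constant term is $-1$. So it has countably many zeros, a contradiction. \hfill$\Box$

\section{Appendix}

We used the following classical facts about almost surely bounded Gaussian families $Y$ on a countable set. For the first two, see Piterbarg (1996).

\begin{itemize}
\item \emph{Borell--TIS.} If $Y$ is centered with variances at most $\sigma^2$, then $P(\sup Y>E\sup Y+w)\le e^{-w^2/(2\sigma^2)}$ for $w>0$. The mean and median of $\sup Y$ differ by at most a constant multiple of $\sigma$.
\item \emph{Slepian.} If $Y^0,Y^1$ have equal means and variances and $\Cov Y^0\le\Cov Y^1$ entrywise, then $P(\sup Y^0\le u)\le P(\sup Y^1\le u)$.
\item \emph{Ehrhard (1983).} The function $u\mapsto\Phi^{-1}(P(\sup Y\le u))$ is concave.
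\item \emph{Hypercontractivity (Nelson 1973).} If $Y$ is centered, $Y'$ is an independent copy and $0<\kappa<1$, then $\|E[f(\sqrt{1-\kappa}\,Y+\sqrt\kappa\,Y')\mid Y]\|_2\le\|f(Y)\|_{2-\kappa}$.
\end{itemize}

In the two lemmas below, $Y^0$ and $Y^1$ are centered, almost surely bounded Gaussian families on a countable disjoint union $K=K_1\cup\dots\cup K_n$. They have the same law on each $K_i$, and $D=\Cov Y^1-\Cov Y^0$.

Suppose for the moment that $K$ is finite. Let $\phi=(\phi_1,\dots,\phi_n)$, where $\phi_i$ depends only on the coordinates in $K_i$, and let $F:\mathbb R^n\to\mathbb R$. Assume that these functions are smooth, with bounded first and second derivatives. Take $Y^0$ and $Y^1$ independent and put $Y^z=\sqrt{1-z}\,Y^0+\sqrt z\,Y^1$. Since $D$ vanishes on each $K_i\times K_i$, Gaussian integration by parts gives
\begin{equation}\label{interp}
EF(\phi(Y^1))-EF(\phi(Y^0))=\int_0^1E\sum_{j<i}B_{ij}(Y^z)\,\partial_i\partial_jF(\phi(Y^z))\,dz,
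\end{equation}
where $B_{ij}=\sum_{a\in K_i,\,b\in K_j}D_{ab}\,\partial_a\phi_i\,\partial_b\phi_j$.

\begin{lem}\label{kahane}
Let $W$ be a random function on $K$, let $u\in\mathbb R$, and put $\phi_i(y)=P(\sup_{K_i}(y+W)>u)$ for $y\in\mathbb R^K$. If $D\ge0$ entrywise and $H:\mathbb R\to\mathbb R$ is convex, then
$$EH\Big(\sum_i\phi_i(Y^0)\Big)\le EH\Big(\sum_i\phi_i(Y^1)\Big).$$
\end{lem}

\noindent{\bf Proof:} By bounded convergence, we may assume that $K$ is finite and $H$ is smooth. We may also replace $\phi_i(y)$ by $1-E\prod_{a\in K_i}\vartheta(y_a+W_a)$, where $\vartheta$ is a smooth nonincreasing approximation of the indicator of $(-\infty,u]$ with values in $[0,1]$. Take $F(v)=H(\sum_iv_i)$. Then every term in (\ref{interp}) is nonnegative. \hfill$\Box$

\begin{lem}\label{transport}
Suppose that $|D|\le d_{ij}$ on $K_i\times K_j$ for $j<i$. Let $\sigma_1,\dots,\sigma_n>0$ and $p\ge1$, and put $\tau_i^2=\sum_{j<i}d_{ij}^2/\sigma_j^2$. Then the vectors $V^0=(\sup_{K_i}Y^0)_i$ and $V^1=(\sup_{K_i}Y^1)_i$ can be coupled so that
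$$E\max_i|V_i^0-V_i^1|\le\|N\|_p\Big[2\Big(\sum_i\sigma_i^p\Big)^{1/p}+\Big(\sum_i\tau_i^p\Big)^{1/p}\Big].$$
\end{lem}

\noindent{\bf Proof:} By Kantorovich--Rubinstein duality, it suffices to bound $|Ef(V^1)-Ef(V^0)|$ for functions $f$ that are $1$-Lipschitz in the maximum norm. Such a function satisfies $\sum_i|\partial_if|\le1$ almost everywhere. Maxima over finite subsets converge in $L^1$, so we may assume that $K$ is finite.

Put $F(v)=Ef(v+(\sigma_lN_l)_l)$. Then
$$|F-f|\le E\max_i\sigma_i|N_i|\le\|N\|_p\Big(\sum_i\sigma_i^p\Big)^{1/p},\qquad
\partial_i\partial_jF(v)=E\big[\partial_if(v+(\sigma_lN_l)_l)\,N_j/\sigma_j\big].$$
Take $\phi_i(y)=m^{-1}\ln\sum_{a\in K_i}e^{my_a}$. Its gradient is a probability vector, so $|B_{ij}|\le d_{ij}$. For each fixed $y$,
$$\Big|\sum_{j<i}B_{ij}(y)\,\partial_i\partial_jF(\phi(y))\Big|\le E\max_i\Big|\sum_{j:\,j<i}B_{ij}(y)N_j/\sigma_j\Big|\le\|N\|_p\Big(\sum_i\tau_i^p\Big)^{1/p},$$
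because the $i$th inner sum is centered normal with variance at most $\tau_i^2$. Insert this in (\ref{interp}) and let $m\to\infty$. Then replace $F$ by $f$ in both expectations. \hfill$\Box$

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Berman, S.M. (1964). Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.} 35.
\item Biskup, M. and Louidor, O. (2016). Extreme local extrema of two-dimensional discrete Gaussian free field. \emph{Comm. Math. Phys.} 345.
\item Chatterjee, S. (2014). \emph{Superconcentration and Related Topics.} Springer.
\item Cheng, S., Peng, L. and Qi, Y. (1998). Almost sure convergence in extreme value theory. \emph{Math. Nachr.} 190.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162.
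\item Cs\'aki, E. and Gonchigdanzan, K. (2002). Almost sure limit theorems for the maximum of stationary Gaussian sequences. \emph{Statist. Probab. Lett.} 58.
\item D\c{e}bicki, K., Hashorva, E. and Ji, L. (2016). Extremes of a class of nonhomogeneous Gaussian random fields. \emph{Ann. Probab.} 44.
\item Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53.
\item Fahrner, I. and Stadtm\"uller, U. (1998). On almost sure max-limit theorems. \emph{Statist. Probab. Lett.} 37.
\item Grill, K. (1991). On the increments of the Wiener process. \emph{Studia Sci. Math. Hungar.} 26.
\item Haiman, G. and Puri, M.L. (1993). A strong invariance principle concerning the $J$-upper order statistics for stationary Gaussian sequences. \emph{Ann. Probab.} 21.
\item Hashorva, E. and Tan, Z. (2013). Large deviations of Shepp statistics for fractional Brownian motion. \emph{Statist. Probab. Lett.} 83.
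\item Kahane, J.-P. (1985). Sur le chaos multiplicatif. \emph{Ann. Sci. Math. Qu\'ebec} 9.
\item Leadbetter, M.R., Lindgren, G. and Rootz\'en, H. (1983). \emph{Extremes and Related Properties of Random Sequences and Processes.} Springer.
\item Li, J. and Muirhead, S. (2026). The maximum of a strongly correlated Gaussian process. arXiv:2605.20700.
\item Mittal, Y. (1974). Limiting behavior of maxima in stationary Gaussian sequences. \emph{Ann. Probab.} 2.
\item Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3.
\item Muirhead, S. (2023). A sprinkled decoupling inequality for Gaussian processes and applications. arXiv:2302.06309.
\item Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12.
\item Pathak, P.K. and Qualls, C. (1973). A law of iterated logarithm for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.} 181.
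\item Pickands, J., III (1969). Asymptotic properties of the maximum in a stationary Gaussian process. \emph{Trans. Amer. Math. Soc.} 145.
\item Piterbarg, V.I. (1996). \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields.} Amer. Math. Soc.
\item R\'ev\'esz, P. (1982). On the increments of Wiener and related processes. \emph{Ann. Probab.} 10.
\item Robbins, H. and Siegmund, D. (1972). On the law of the iterated logarithm for maxima and minima. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol. 3.
\item Tan, Z. (2017). Limit laws on extremes of non-homogeneous Gaussian random fields. \emph{J. Appl. Probab.} 54; arXiv:1501.04422.
\item Tan, Z. and Zheng, S. (2019). Extremes of a type of locally stationary Gaussian random fields with applications to Shepp statistics. arXiv:1910.03794.
\item Zholud, D. (2008). Extremes of Shepp statistics for the Wiener process. \emph{Extremes} 11.
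\end{list}}

\end{document}
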